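# Approximations of Full Conditionals Can Destroy Rapid Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs samplers are often made cheaper by approximating their full conditional distributions. We ask whether a rapidly mixing random-scan sampler for a sparse model on $N$ variables can tolerate an error $\epsilon$ in each conditional, with $\epsilon$ independent of $N$. In general it cannot. For every $\eta>0$ we construct Markov random fields, with degrees, alphabets and interactions bounded in terms of $\eta$, whose sampler mixes in $O(\log N)$ sweeps under every conditioning. Changing some conditionals by $\epsilon$ in total variation raises the mixing time to $\exp(c\epsilon^{2+\eta}N)$, provided $\epsilon^{2+\eta}N$ is large. The exponent 2 cannot be lowered.

Approximations of the model behave differently. Suppose the spectral gap is at least $\alpha$ under every conditioning. Add to the log density terms that involve at most $r$ variables each and have total oscillation at most $\epsilon$ at each variable. Then the gap remains at least $\alpha-r(e^\epsilon-1)$, in any dimension. For sparse finite models with this gap condition and conditionals bounded below, we obtain a local repair of any sufficiently accurate approximate conditionals that can be evaluated.

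## 1 Introduction

A standard way to explore a posterior distribution $\Pi$ on $\theta=(\theta_1,\ldots,\theta_N)$ is to draw repeatedly from its full conditionals

$$
\Pi_v(\,\cdot\mid\theta)=\Pi(\theta_v\in\cdot\mid\theta_u,\ u\ne v).
$$

When this is expensive, there are two ways to save work. One can approximate the model and run the exact Gibbs sampler of the approximation. Or one can approximate the conditionals one at a time, in which case they are usually not the conditionals of any joint distribution.

Johndrow, Mattingly, Mukherjee and Dunson [2016] treat approximations of both kinds in one framework. It rests on a stability property. If a kernel has Doeblin constant $\alpha$, then any kernel within $\epsilon<\alpha/2$ of it has Doeblin constant at least $\alpha-2\epsilon$, and its stationary law is within $\epsilon/\alpha$ of the target. See also Mitrophanov [2005] and the survey of Rudolf et al. [2024]. A Gibbs sampler needs at least $N$ updates to forget its starting point, so this theory requires an error per update of order $1/N$ or smaller. Under entropy factorization assumptions, Lin et al. [2026] show that an error $o(N^{-1/2})$ suffices for the stationary law to be accurate.

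One would hope for much more. In a sparse model at high temperature, errors made at distant sites ought to die out separately. A small constant error per update should then preserve rapid mixing, and the required accuracy would not increase with the size of the model. This is true under Dobrushin's contraction condition, which is an open condition. Crawford and De Roeck [2016] prove stability for exponentially mixing attractive dynamics on lattices, and Bérard [2021] gives a finite-size criterion for one-dimensional cellular automata with positive rates. On the negative side, Montañà-López et al. [2026] show that weak local Hamiltonian terms can destroy the rapid mixing of a quantum Markov semigroup.

We settle the question for classical Gibbs samplers on general graphs of bounded degree. The answer depends on which kind of approximation is made.

Approximating the conditionals can be disastrous, even for targets in which variables at distance three are exactly independent under every conditioning. A biased coin at some sites, with bias $N^{-a}$ for any fixed $0<a<1/2$, can turn logarithmic mixing into stretched exponential mixing. An arbitrarily small constant bias can make the mixing time exponential in $N$. Thus $N^{-1/2}$ is the true threshold in the worst case, up to factors $N^{o(1)}$.

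Approximating the model is stable whenever the spectral gap is bounded below under every conditioning. We prove a dimension-free counterpart of the formula $\alpha-2\epsilon$ that requires no monotonicity, contraction or geometry. The classical perturbation lemma of Holley and Stroock [1987] loses a factor exponential in $N\epsilon$ in this setting.

Several of our tools are borrowed. The counterexample concentrates many small biases by majority votes, in the spirit of the heat engine of Schulman and Vazirani [1999]. It stores a bit on an expander, as in the theory of noisy circuits [Pippenger 1985]. Its analysis adapts the censoring argument of Peres and Winkler [2013]. The stability theorem uses auxiliary variables of the type in Edwards and Sokal [1988]. Its proof is related to field dynamics [Chen, Feng et al. 2021] and to localization schemes [Chen and Eldan 2022; Anari et al. 2024].

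## 2 Ergodicity and Local Approximation Error

This section states the results. The counterexample is described in Section 3, and all proofs are in the appendices.

### 2.1 Approximate Gibbs samplers

We use the random scan in continuous time. Each site has an independent Poisson clock of rate one and is updated when its clock rings, so a unit of time is one sweep. For a sampler with transition kernels $\mathcal P_t$, put

$$
t_{\rm mix}=\inf\Big\{t:\ \sup_{\theta,\theta'}\|\mathcal P_t(\theta,\cdot)-\mathcal P_t(\theta',\cdot)\|_{TV}\le \tfrac12\Big\}.
$$

Write ${\rm Var}_v$ for the conditional variance given all coordinates other than $v$. The spectral gap of a distribution is the largest $\alpha$ such that $\alpha\,{\rm Var}f\le\sum_v\mathbb E\,{\rm Var}_vf$ for all square-integrable $f$. A *pinning* of $\Pi$ is its conditional distribution given the values of some of the coordinates.

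**Assumption 2.1** (Spectral gap under pinning). There is $\alpha\in(0,1]$ such that $\Pi$ and almost all of its pinnings have spectral gap at least $\alpha$.

Conditions that hold uniformly over pinnings are the usual expression of high temperature on general graphs [Chen, Liu and Vigoda 2021].

**Assumption 2.2** (Sparse finite model). The distribution $\Pi$ is positive on a finite product space. There is a graph $G$ of maximum degree at most $\Delta$ such that $\Pi_v(\cdot\mid\theta)$ depends only on the neighbors of $v$. All full conditional probabilities are at least $b>0$.

In this setting, a *local $\epsilon$-approximation* is a family of distributions $Q_v(\cdot\mid\theta)$, each depending only on the neighbors of $v$ in $G$, such that

$$
\sup_{v,\theta}\|Q_v(\cdot\mid\theta)-\Pi_v(\cdot\mid\theta)\|_{TV}\le\epsilon .
$$

The approximate sampler draws from $Q_v$ in place of $\Pi_v$.

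### 2.2 Main results

**Theorem 2.3** (Approximating the conditionals). For every $\eta>0$ there are positive constants $\alpha,b,\Delta,c,C$ with the following property. Whenever $0<\epsilon<1/2$ and $\epsilon^{2+\eta}N\ge C$, there exist a distribution $\Pi$ on $N$ sites and a local $\epsilon$-approximation such that:

1. $\Pi$ satisfies Assumptions 2.1 and 2.2 with these constants. Under $\Pi$ and each of its pinnings, the exact sampler has $t_{\rm mix}\le C\log N$, and any two sets of sites at distance at least three in $G$ are independent.
2. The approximate sampler has
$$t_{\rm mix}\ge\exp\big(c\,\epsilon^{2+\eta}N\big).$$
3. On some pair of adjacent sites, the stationary law of the approximate sampler differs from $\Pi$ by at least $1/1400$ in total variation.

The second theorem does not use Assumption 2.2, and the coordinates may take values in arbitrary standard Borel spaces. Write ${\rm osc}\,f=\sup f-\inf f$, and let ${\rm osc}_vf$ be the largest change in $f$ caused by changing coordinate $v$. Put

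$$
\|f\|_{\rm loc}^2=N\sum_v({\rm osc}_vf)^2 .
$$

For example, the fraction of sites taking a given value has $\|f\|_{\rm loc}\le1$.

**Theorem 2.4** (Approximating the model). Suppose $\Pi$ satisfies Assumption 2.1. Let $U=\sum_jU_j$ be a finite sum of bounded measurable functions, where $U_j$ depends only on a set $A_j$ of at most $r$ sites and

$$
\sum_{j:\,v\in A_j}{\rm osc}\,U_j\le\epsilon\qquad\text{for every }v .
$$

Let $\Pi_\epsilon\propto e^U\Pi$, and suppose that

$$
\alpha_\epsilon=\alpha-r(e^\epsilon-1)
$$

is positive. Then $\Pi_\epsilon$ satisfies Assumption 2.1 with constant $\alpha_\epsilon$. If $\theta(s)$ is its Gibbs sampler started from $\Pi_\epsilon$, then for bounded $f$,

$$
\mathbb E\Big[\Big(\Pi f-\frac1t\int_0^tf(\theta(s))\,ds\Big)^2\Big]\le\frac{\|f\|_{\rm loc}^2}{\alpha_\epsilon^2}\Big(\frac{\epsilon^2}{16}+\frac1{2Nt}\Big).\tag{1}
$$

Theorem 2.4 suggests a remedy for the failure in Theorem 2.3. Order the sites and fix a reference configuration $o$. Let $\theta^{(v)}$ agree with $\theta$ before $v$ and with $o$ from $v$ onward. Given approximate conditionals, define

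$$
\widehat\Pi(\theta)\propto\prod_v\frac{Q_v(\theta_v\mid\theta^{(v)})}{Q_v(o_v\mid\theta^{(v)})}.\tag{2}
$$

With the exact conditionals the product telescopes to $\Pi(\theta)/\Pi(o)$, which is the identity of Brook [1964].

**Corollary 2.5** (Repair). Suppose Assumptions 2.1 and 2.2 hold, and let $Q$ be a local $\epsilon$-approximation with $\epsilon\le\alpha b/(32(\Delta+1)^2)$. Then $\widehat\Pi$ has spectral gap at least $\alpha/2$, and

$$
|\widehat\Pi f-\Pi f|\le\frac{4(\Delta+1)\epsilon}{\alpha b}\|f\|_{\rm loc}.
$$

One Gibbs update for $\widehat\Pi$ requires at most $2(\Delta+1)/b$ evaluations of approximate conditional probabilities.

### 2.3 Analysis of the tolerable error

A routine change of measure shows that Theorem 2.3 is nearly the worst that can happen.

**Proposition 2.6.** Suppose Assumption 2.2 holds and the exact sampler has mixing time $T$. For $\epsilon\le b/2$, every local $\epsilon$-approximation has

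$$
t_{\rm mix}\le13\,T\exp(16\epsilon^2NT/b).
$$

**Remark 2.1** (Sharpness). Take $T=O(\log N)$ and $\epsilon=N^{-a}$. If $a>1/2$, every approximation mixes in $O(\log N)$ sweeps. If $0\le a<1/2$, the logarithm of the mixing time is always $O(N^{1-2a}\log N)$. By Theorem 2.3 it can be as large as $cN^{1-2a-\eta a}$, for any $\eta>0$. The exponent $1-2a$ is therefore sharp.

## 3 A sampler that amplifies its errors

We first give a class of models whose distributions are nearly independent but whose Gibbs samplers can carry out computations. We then choose a member of the class that turns small biases into a long-lived memory.

### 3.1 Model and computational algorithm

Let $H$ be a finite simple graph without isolated vertices, and let $E(v)$ be the set of edges at $v$. Choose a positive product measure $\rho=\bigotimes_e\rho_e$ on edge signs $z_e\in\{\pm1\}$. For each vertex choose an increasing function $\varphi_v:\{\pm1\}^{E(v)}\to(0,1)$, and set

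$$
w_v(+1\mid z)=\varphi_v(z_{E(v)}),\qquad w_v(-1\mid z)=1-\varphi_v(z_{E(v)}).
$$

The sites of the model are the vertices of $H$. For each neighbor $u$, site $v$ holds a *share* $s_{vu}$ and a *key* $k_{vu}$, both in $\{\pm1\}$. Thus $\theta_v=(s_{vu},k_{vu})_{u\sim v}$. Define edge signs and vertex *labels* by

$$
z_{uv}=s_{uv}s_{vu},\qquad \ell_v=\prod_{u\sim v}k_{uv}.
$$

The label of $v$ is determined by keys held by its neighbors. The target is

$$
\Pi(\theta)\propto\prod_e\rho_e(z_e)\prod_vw_v(\ell_v\mid z).\tag{3}
$$

Under $\Pi$, the vector $z$ has law $\rho$. The model is Markov with respect to the graph $G$ that joins vertices at distance one or two in $H$.

Given the other sites, $\theta_v$ is in bijection with $(z_{E(v)},(\ell_u)_{u\sim v})$. The Gibbs update of $v$ therefore has two steps.

1. Draw $z_{E(v)}$ with probability proportional to $\rho(z_{E(v)})\,w_v(\ell_v\mid z)$.
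2. Independently for each $u\sim v$, draw $\ell_u$ from $w_u(\cdot\mid z)$.

### 3.2 The network

Fix an even $D$ such that, for all large $n$, some $D$-regular simple graph on $n$ vertices has all nontrivial adjacency eigenvalues at most $D/16$ in absolute value. Such a $D$ exists because random regular graphs achieve $2\sqrt{D-1}+1$ with high probability [Friedman 2008]. We call the vertices of this graph *cells* and its edges *memory edges*.

A *good gap* of a cell is a pair of consecutive rings of its clock between which all $D$ adjacent cells ring. Disjoint time intervals of length three contain a good gap independently and with positive probability. We may therefore fix $L\ge1$ such that an interval of length $L$ contains one with probability at least $1-1/512$. Put

$$
\tau=\frac1{512L},\qquad p=\frac{\tau}{D+1},\qquad\lambda=p^{D+1},\qquad\gamma=\frac\tau{480},
$$

and fix an integer $F$ with $e^{-\gamma^2F/2}\le\lambda$. All of these are absolute constants.

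Given $\eta$, choose an odd $d$ so large that

$$
g=\sqrt d/240>1\qquad\text{and}\qquad\frac{\log d}{\log g}\le2+\eta .
$$

Given $\epsilon$, put $h=\lceil\log(1/\epsilon)/\log g\rceil$.

To form $H$, join each cell to the roots of $F$ complete $d$-ary trees of height $h$, all disjoint. We call the joining edges *supply edges*. For a tree vertex $v$, write $z_v$ for the sign of the edge to its parent, where the parent of a root is its cell. Let $\rho_e(+1)=p$ on memory edges and $\rho_e(+1)=1/2$ on all other edges. The functions $\varphi_v$ are as follows.

- At a leaf, $\varphi_v=1/2$.
- At any other tree vertex, $\varphi_v=1/2+(z_v+M_v)/8$, where $M_v$ is the majority sign of the $d$ edges to its children.
- At a cell, $\varphi_v=\lambda+(1-2\lambda)\mathbf 1_{A\cup B}$. Here $B$ is the event that all its memory edges are positive. The event $A$ is that at least $D/2$ of its memory edges are positive and its supply signs sum to at least $\gamma F$.

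The degrees of $H$, and the lower bounds on $\rho_e$ and $w_v$, depend only on $\eta$.

### 3.3 Approximation

At a leaf, step 1 is the toss of a fair coin. The approximate sampler uses a coin that gives $+1$ with probability $1/2+\epsilon$. Nothing else is changed. This is a local $\epsilon$-approximation.

Each level of a tree multiplies the bias by a factor of order $\sqrt d$, so the supply edges acquire a constant bias. Supply that is extremely rare under $\Pi$ then becomes typical. A supplied cell tends to reset its memory edges to their majority sign, and on an expander this rule preserves either sign for an exponentially long time.

## 4 Discussion

In the Doeblin theory, the size of the kernel error is all that matters. In high dimensions it also matters whether the approximate conditionals belong to a joint distribution. The network shows the difference plainly. If the bias of the leaf coins is written into $\rho$, so that both ends of a leaf edge use it, the model is again of the form (3) and mixes in $O(\log N)$ sweeps. If only the leaf uses the bias, mixing is exponentially slow.

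Our examples are engineered. They have large constants and interactions that are not pairwise, and their graphs have exponential growth. They say nothing about lattices, and they do not show that the particular algorithms of Johndrow et al. [2016] fail. They do show that sparsity, decay of correlations and optimal mixing of the exact sampler cannot by themselves justify approximating its conditionals.

We have treated only the random scan. Theorem 2.4 controls the spectral gap and does not assert logarithmic mixing. It remains open whether $\eta$ can be removed from Theorem 2.3, and whether the instability occurs in a model in common statistical use.

## A Proof of Theorem 2.3

In this appendix, neighbors and distances refer to $H$ unless stated otherwise.

### A.1 The exact sampler

**Lemma A.1.** A model of the form (3) satisfies part 1 of Theorem 2.3, with constants depending only on the maximum degree of $H$ and on a lower bound for all $\rho_e$ and $w_v$.

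*Proof.* Each site has a bounded alphabet and appears in a bounded number of factors of (3), all bounded away from zero. This gives Assumption 2.2.

Fix a pinning, possibly empty, and let $W$ be the set of free sites. Divide the free shares into groups, one for each edge that meets $W$. If $v\in W$ has no neighbor in $W$, merge all its shares into one group. For each vertex $u$ that has a neighbor in $W$, form the key group $\{k_{vu}:v\in W,\ v\sim u\}$.

Summing (3) over the key group of $u$ replaces $w_u$ by a constant. If $u$ has no neighbor in $W$, then $w_u$ is constant when $u\notin W$, and is a function of one share group when $u\in W$. Hence the share groups are independent. Given the shares, the key groups are independent, and the law of the key group of $u$ depends only on $z_{E(u)}$.

The field can therefore be generated from independent variables attached to vertices, in such a way that $\theta_v$ uses only those within distance two of $v$. Sets at distance at least three in $G$ are at distance at least five in $H$, so they are independent.

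Next let ${\rm Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. For a collection $B$ of variables, let ${\rm Ent}_B$ denote the conditional entropy given all the others. Put $\bar f=\mathbb E[f\mid\text{shares}]$. The chain rule and tensorization for product measures give

$$
{\rm Ent}f\le\sum_{\text{key groups }K}\mathbb E\,{\rm Ent}_Kf+\sum_{\text{share groups }S}\mathbb E\,{\rm Ent}_S\bar f,
$$

where the last entropies are taken under the product law of the shares.

Let $B(S)$ consist of $S$ and the key groups of the endpoints of its edges. The remaining keys are independent of $S$ given the other shares. Convexity of entropy, applied to the average over these keys, and the chain rule give

$$
\mathbb E\,{\rm Ent}_S\bar f\le\mathbb E\,{\rm Ent}_{B(S)}f .
$$

Each $K$ and each $B(S)$ is held by the sites in a ball of radius two, and each ball is used a bounded number of times. The quantity $\mathbb E\,{\rm Ent}_Bf$ increases with $B$. The conditional law on a ball is within bounded factors of a uniform product measure. Entropies under two such measures are comparable, because ${\rm Ent}f=\inf_{a>0}\mathbb E[f\log(f/a)-f+a]$ has a nonnegative integrand. Tensorizing within each ball, we obtain

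$$
{\rm Ent}f\le C\sum_{v\in W}\mathbb E\,{\rm Ent}_vf.\tag{4}
$$

Applying (4) to $1+sf$ and letting $s\to0$ gives a spectral gap of at least $1/C$. The density $f_t$ of the sampler satisfies

$$
\frac{d}{dt}{\rm Ent}f_t=-\sum_v\mathbb E\,{\rm Cov}_v(f_t,\log f_t)\le-\sum_v\mathbb E\,{\rm Ent}_vf_t\le-\frac1C{\rm Ent}f_t .
$$

The initial entropy is at most $N\log(1/b)$. Pinsker's inequality now gives $t_{\rm mix}=O(\log N)$. $\square$

### A.2 Reduction to the edge signs

From now on we consider the approximate sampler. For a vertex $v$ that is not a leaf, let $K_v$ be the following kernel on edge signs: draw $\ell\sim w_v(\cdot\mid z)$, then redraw $z_{E(v)}$ with probability proportional to $\rho\,w_v(\ell\mid\cdot)$. This kernel is self-adjoint on $L^2(\rho)$. At a leaf, let $K_v$ be the toss of the biased coin.

Call a ring of $v$ *redundant* if $v$ has rung before and no neighbor has rung since its previous ring. We will use the following immediate fact.

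> After any ring of $v$, the next ring of each neighbor of $v$ is not redundant. $\quad(*)$

Let $Z(t)$ be the process that applies $K_v$ at each nonredundant ring of $v$.

**Lemma A.2.** Start the approximate sampler with given edge signs $z$ and independent labels $\ell_v\sim w_v(\cdot\mid z)$. Given the clocks, its edge signs at time $t$ have the law of $Z(t)$ started from $z$.

*Proof.* The pair $(z,\ell)$ evolves autonomously. Let $\Gamma_v$ be its update kernel at $v$. Then $\Gamma_v^2=\Gamma_v$, because the update does not change the variables it reads. If $v$ and $u$ are distinct and not adjacent, $\Gamma_v$ and $\Gamma_u$ commute. In either order, the disjoint edge sets $E(v)$ and $E(u)$ are redrawn from the unchanged labels $\ell_v$ and $\ell_u$. All neighboring labels are then distributed according to the final signs.

We may thus delete the redundant rings, from last to first, without changing the law at time $t$. By $(*)$, any two remaining rings of $v$ are separated by a remaining ring of a neighbor.

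Call a vertex *fresh* if it has not yet been updated, or if a neighbor has been updated since its last update. Every remaining update occurs at a fresh vertex. We claim that, given $z$, the labels of the fresh vertices are independent with laws $w_v(\cdot\mid z)$. This holds initially. If it holds before an update at $v$, then that update moves $z$ by $K_v$. The neighbors of $v$ receive new labels with the correct laws. Every other fresh vertex keeps its incident signs, and its label has not been read. So the claim persists, and the lemma follows. $\square$

### A.3 A comparison process

To *refresh* a set of edges is to redraw their signs independently from $\rho$. Define a process $Z^*$ on the same clocks as follows.

- At every ring of a leaf, toss its biased coin.
- At every ring of another tree vertex $v$, draw $z_v$ with mean $M_v/16$, and then refresh the edges to its children.
- At a ring of a cell $v$, apply $K_v$ if the ring is not redundant. Then, in either case, refresh its supply edges.

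**Lemma A.3.** Start $Z$ and $Z^*$ with all signs positive. Then $\mathbb Ef(Z^*(t))\le\mathbb Ef(Z(t))$ for every increasing $f$ and every $t$.

*Proof.* We use Harris's inequality: increasing functions are nonnegatively correlated under a product measure [Harris 1960]. Write $\preceq$ for stochastic order.

If $v$ is not a leaf, then $K_vf=\varphi_vf_++(1-\varphi_v)f_-$, where $f_\pm$ averages $f$ over $z_{E(v)}$ with weights proportional to $\rho\,w_v(\pm1\mid\cdot)$. For increasing $f$, both $f_+$ and $f_-$ are increasing, and $f_+\ge f_-$ by Harris's inequality. So $K_v$ preserves increasing functions. Being self-adjoint, it also preserves increasing densities with respect to $\rho$.

A refresh has both of these properties. So does a leaf kernel, which averages the density over $z_v$ and multiplies it by $1+2\epsilon z_v$. Moreover, if $\mu$ has an increasing density and $R$ is a refresh, then

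$$
\mu R\preceq\mu ,\tag{5}
$$

by Harris's inequality conditional on the other edges.

Condition on the clocks. We claim that, in its effect on the current law, each move of $Z^*$ is the corresponding move of $Z$ with refreshes inserted. This is clear at cells and at nonredundant rings of leaves. At a redundant ring of a leaf, its edge is already an independent biased coin, so the law is unchanged.

Consider any other tree vertex, and put $\psi=(z_v+M_v)/4$. Then $w_v(\ell\mid z)=(1+\ell\psi)/2$. If we first refresh $z_v$, the label drawn by $K_v$ has mean $M_v/4$. Given that label, the new signs have density $1+\ell\psi$, so the new $z_v$ has mean $\ell/4$. Hence refreshing $z_v$, applying $K_v$, and refreshing the child edges is exactly the move of $Z^*$. At a redundant ring, the child edges are fair and independent of everything else, since they have not been touched after their last refresh. The move then acts on the law as a refresh of $E(v)$. This proves the claim.

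By induction over the rings, using (5), the law of $Z^*$ has an increasing density and is dominated by the law of $Z$. $\square$

### A.4 Amplification

In $Z^*$, the sign $z_v$ and the signs below it are affected by the rest of the network only through the clock of the parent of $v$. Put

$$
\beta_j=\min(g^j\epsilon,\,1/240),
$$

so that $\beta_h=1/240$.

**Lemma A.4.** Start $Z^*$ with all signs positive. Let $v$ be a tree vertex of height $j$, where leaves have height zero, and condition on the clock of its parent. Then $\mathbb Ez_v(t-)\ge0$ for all $t>0$. If $0<u\le1$ and the parent does not ring in $[t-u,t)$, then

$$
\mathbb Ez_v(t-)\ge u\beta_j .
$$

*Proof.* Let $m(x)$ be the mean of the majority of $d=2k+1$ independent signs, each with mean $x$. Then $m(0)=0$ and

$$
m'(x)=d\binom{2k}{k}4^{-k}(1-x^2)^k .
$$

We have $\binom{2k}k4^{-k}\ge(2d)^{-1/2}$, and $(1-x^2)^k\ge1/2$ for $0\le x\le d^{-1/2}$. Therefore

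$$
m(x)\ge\tfrac13\min(\sqrt d\,x,\,1)\qquad(0\le x\le1).\tag{6}
$$

We induct on $j$. Condition also on the clock of $v$. The value $z_v(t-)$ is the initial sign, a fair coin left by the parent, or the output of the last ring $s$ of $v$. That output has mean $2\epsilon$ at a leaf. Otherwise the child signs at time $s-$ are independent with a common mean $x\ge0$, and the output has mean $m(x)/16$. This proves nonnegativity.

For the second assertion, extend the clock of $v$ to negative times, with no updates made there. Let $s$ be its last ring before $t$. If $t-u<s<0$, then neither $v$ nor its parent has updated, and $z_v(t-)=1$. If $s>\max(t-u,0)$, then $z_v(t-)$ is the output at time $s$.

For a leaf, the mean is thus at least $(1-e^{-u})2\epsilon\ge u\beta_0$. For $j\ge1$, consider the event that $s>t-u$ and $v$ does not ring in $[s-1,s)$. It has probability $(1-e^{-u})e^{-1}\ge u/5$. On this event, if $s>0$, the induction hypothesis gives $x\ge\beta_{j-1}$. By (6),

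$$
\mathbb Ez_v(t-)\ge\frac u5\cdot\frac1{48}\min(\sqrt d\,\beta_{j-1},1)=u\beta_j.\qquad\square
$$

### A.5 Memory

**Lemma A.5.** Apply $K_v$ at a cell. If fewer than $D/2$ of its memory edges are positive, they all become negative with probability at least $1-\tau$. If $A$ holds, they all become positive with probability at least $1-\tau$.

*Proof.* In the first case the label is $-1$ with probability $1-\lambda$. The new signs then have a decreasing density. By Harris's inequality, the memory edges are all negative with probability at least $(1-p)^D$. The failure probability is at most $\lambda+Dp\le\tau$.

In the second case the label is $+1$ with probability $1-\lambda$. Hoeffding's inequality gives $\rho(A)\le e^{-\gamma^2F/2}\le\lambda$, while $\rho(B)=p^D$. Given this label, $B$ fails with probability at most

$$
\frac{\lambda+\rho(A)}{(1-\lambda)p^D}\le3p .
$$

The failure probability is at most $4p\le\tau$. $\square$

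**Lemma A.6.** Let $\mathcal E$ be the event that more than half of all memory edges are positive. There is an absolute constant $c_1>0$ such that, for all large $n$ and every integer $m\ge1$,

$$
\mathbb P_+\big(Z^*(mL)\in\mathcal E\big)\ge1-me^{-c_1n},\qquad\mathbb P_-\big(Z(mL)\in\mathcal E\big)\le me^{-c_1n}.
$$

The subscript gives the common initial sign of all edges.

*Proof.* We treat both cases together and call the initial sign *correct*. Attach an independent uniform variable to each ring of a cell. Realize the updates so that the outcomes promised in Lemma A.5 occur whenever this variable exceeds $\tau$. Divide time into blocks of length $L$.

*Step 1: few cells are faulty.* Call a cell *faulty* in a block if any of the following happens.

- The block contains no good gap of the cell.
- One of its rings in the block follows its previous ring by at most $\tau$.
- One of its uniform variables in the block is at most $\tau$.
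- In the positive case only: just before one of its rings in the block, its supply signs sum to less than $\gamma F$, although it has not rung during the preceding time $\tau$.

The first event has probability at most $1/512$. The second and third each have probability at most $L\tau=1/512$.

For the fourth, condition on the clock of the cell. At such a ring the $F$ supply signs are independent. By Lemma A.4 each has mean at least $\tau/240=2\gamma$. Hoeffding's inequality bounds the chance of a shortage by $e^{-\gamma^2F/2}\le\tau$. So the fourth event also has probability at most $L\tau$. A cell is therefore faulty with probability at most $1/128$.

Collect all the randomness of one cell and its trees, over all time, into a single variable. These $n$ variables are independent. Changing one of them affects the faults of at most $D+1$ cells. By the bounded differences inequality, the probability that a given block has more than $n/64$ faulty cells is at most $e^{-c_1n}$, where $c_1=1/(8192(D+1)^2)$.

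*Step 2: expansion.* For a set $S$ of cells, let $\deg_S(v)$ count the neighbors of $v$ in $S$. The eigenvalue bound gives

$$
\sum_v\big(\deg_S(v)-D|S|/n\big)^2\le(D/16)^2|S| .
$$

If $|S|\le n/8$, a cell with $\deg_S(v)\ge D/2$ contributes at least $(3D/8)^2$. Hence

$$
\#\{v:\deg_S(v)\ge D/2\}\le|S|/16.\tag{7}
$$

*Step 3: errors do not accumulate.* Call a cell *wrong* if its latest nonredundant update did not make all its memory edges correct. Initially no cell is wrong. A memory edge can be incorrect only if the endpoint that last wrote it is currently wrong.

A cell that is neither faulty nor wrong can therefore become wrong only when at least $D/2$ adjacent cells are wrong. At the end of a good gap of a cell, all its memory edges were last written by adjacent cells, by $(*)$. So a cell that is not faulty is also not wrong just after its good gap, unless at least $D/2$ adjacent cells are wrong.

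Suppose that a block begins with at most $n/32$ wrong cells and has at most $n/64$ faulty cells. Let $S$ be the set of cells that have been wrong at some time so far in the block. Each member of $S$ was wrong at the start, is faulty, or has at least $D/2$ neighbors in $S$. As long as $|S|\le n/8$, (7) gives

$$
|S|\le3n/64+|S|/16,
$$

that is, $|S|\le n/20$. Since $S$ grows by one cell at a time, this bound holds throughout the block when $n$ is large.

A cell that is wrong at the end of the block is faulty or has at least $D/2$ neighbors in $S$. There are at most $n/64+n/320\le n/32$ such cells.

By induction and a union bound, at most $n/32$ cells are wrong at time $mL$, except with probability $me^{-c_1n}$. In that case at most $Dn/32$ of the $Dn/2$ memory edges are incorrect. $\square$

### A.6 Conclusion

Since $d^h\le d\,\epsilon^{-(2+\eta)}$, the network has at most

$$
n(1+2Fd^h)\le C_1n\,\epsilon^{-(2+\eta)}
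$$

vertices, where $C_1$ depends only on $\eta$. Take $n=\lfloor\epsilon^{2+\eta}N/C_1\rfloor$, which is large when $C$ is large. Add isolated fair bits to reach exactly $N$ sites. They do not affect any of the conclusions above. Part 1 is Lemma A.1.

The event $\mathcal E$ is increasing. Take $m=\lfloor e^{c_1n}/8\rfloor$. By Lemmas A.2, A.3 and A.6, there are two initial laws for the approximate sampler under which the probabilities of $\mathcal E$ at time $mL$ differ by at least $3/4$. Therefore $t_{\rm mix}\ge mL\ge e^{c_1n/2}$, which proves part 2.

A cell does not ring in $[t-1,t)$ with probability at least $e^{-1}$. By Lemmas A.2–A.4, from the positive start, each supply sign has mean at least $1/(240e)>1/700$ at every time. The approximate sampler is irreducible, so the same bound holds under its stationary law. Under $\Pi$ this sign has mean zero. It is a function of two adjacent sites, which proves part 3. $\square$

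## B Proof of Theorem 2.4

### B.1 The spectral gap

A pinning of $\Pi_\epsilon$ is a perturbation of the corresponding pinning of $\Pi$, with the same bounds $r$ and $\epsilon$. It therefore suffices to bound the gap $\alpha'$ of $\Pi_\epsilon$ itself. We may assume that $\Pi$ is not a point mass. Since $U$ is bounded, comparison of variances gives $\alpha'\ge\alpha e^{-{\rm osc}\,U}>0$. After subtracting constants, we may also assume that $\inf U_j=0$ for every $j$.

*Step 1: augmentation.* Let $\theta\sim\Pi_\epsilon$. Given $\theta$, mark each index $j$ independently with probability $1-e^{-U_j(\theta)}$. Put $Y_j=\theta_{A_j}$ if $j$ is marked, and $Y_j=*$ otherwise. The joint law of $\theta$ and the marked set $J$ is proportional to

$$
\Pi(d\theta)\prod_{j\in J}\big(e^{U_j(\theta)}-1\big).
$$

The product is a function of the coordinates revealed by $Y$. So the law of $\theta$ given $Y$ is a pinning of $\Pi$. Assumption 2.1 gives

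$$
\alpha\,\mathbb E\,{\rm Var}(f\mid Y)\le\sum_v\mathbb E\,{\rm Var}(f\mid Y,\theta_{-v})\le\sum_v\mathbb E\,{\rm Var}_vf .\tag{8}
$$

*Step 2: $Y$ is weakly correlated with $\theta$.* Let $\xi$ be a bounded function of $Y$, and put $\zeta(\theta)=\mathbb E[\xi\mid\theta]$. Let $J_v=\{j:v\in A_j\}$, and let $O_v$ be the event that no index in $J_v$ is marked. Then $\mathbb P(O_v\mid\theta)\ge e^{-\epsilon}$. Define

$$
\zeta_v(\theta)=\mathbb E[\xi\mid\theta,O_v],\qquad\xi_v=\mathbb E[\xi\mid\theta,Y_{J_v}] .
$$

The function $\zeta_v$ does not depend on $\theta_v$. Also

$$
\zeta_v-\zeta=\frac{{\rm Cov}(\mathbf 1_{O_v},\xi_v\mid\theta)}{\mathbb P(O_v\mid\theta)} ,
$$

so the Cauchy–Schwarz inequality gives

$$
(\zeta_v-\zeta)^2\le(e^\epsilon-1)\,{\rm Var}(\xi_v\mid\theta).\tag{9}
$$

Given $\theta$, the variables $Y_j$ are independent. Consider the orthogonal Hoeffding decomposition of $\xi$, whose components are indexed by sets $I$ of indices. Then ${\rm Var}(\xi_v\mid\theta)$ is the sum of the squared norms of the components with $\emptyset\ne I\subseteq J_v$. A nonempty $I$ is contained in $J_v$ for at most $r$ sites $v$. Hence

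$$
\sum_v{\rm Var}(\xi_v\mid\theta)\le r\,{\rm Var}(\xi\mid\theta).\tag{10}
$$

Put $\delta=r(e^\epsilon-1)$. The definition of $\alpha'$, together with (9) and (10), yields

$$
\alpha'\,{\rm Var}\,\zeta\le\sum_v\mathbb E(\zeta-\zeta_v)^2\le\delta\,\mathbb E\,{\rm Var}(\xi\mid\theta)=\delta\,({\rm Var}\,\xi-{\rm Var}\,\zeta).
$$

Thus the operator $\xi\mapsto\mathbb E[\xi\mid\theta]$ has squared norm at most $\delta/(\alpha'+\delta)$ on centered functions.

*Step 3: closing the inequality.* The adjoint operator $f\mapsto\mathbb E[f\mid Y]$ has the same norm. Therefore

$$
\mathbb E\,{\rm Var}(f\mid Y)\ge\frac{\alpha'}{\alpha'+\delta}\,{\rm Var}f .
$$

Combining this with (8) gives $\alpha'\ge\alpha\alpha'/(\alpha'+\delta)$. Since $\alpha'>0$, we conclude that $\alpha'\ge\alpha-\delta=\alpha_\epsilon$.

### B.2 Estimation error

For $0\le s\le1$, let $\mu_s\propto e^{sU}\Pi$. By Section B.1, each $\mu_s$ has gap at least $\alpha_\epsilon$. Since ${\rm Var}_vf\le({\rm osc}_vf)^2/4$ and ${\rm osc}_vU\le\epsilon$,

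$$
{\rm Var}_{\mu_s}f\le\frac{\|f\|_{\rm loc}^2}{4\alpha_\epsilon N},\qquad{\rm Var}_{\mu_s}U\le\frac{N\epsilon^2}{4\alpha_\epsilon}.
$$

It follows that

$$
|\Pi_\epsilon f-\Pi f|\le\int_0^1|{\rm Cov}_{\mu_s}(f,U)|\,ds\le\frac{\epsilon\,\|f\|_{\rm loc}}{4\alpha_\epsilon}.\tag{11}
$$

In stationarity, the autocovariance of $f$ at lag $s$ is at most $e^{-\alpha_\epsilon s}{\rm Var}_{\Pi_\epsilon}f$. The time average therefore has variance at most $2\,{\rm Var}_{\Pi_\epsilon}f/(\alpha_\epsilon t)$. Adding the square of (11) proves (1). $\square$

## C Proof of Corollary 2.5

By (2) and Brook's identity, $\widehat\Pi\propto\exp(\sum_vU_v)\,\Pi$, where

$$
U_v(\theta)=\log\frac{Q_v(\theta_v\mid\theta^{(v)})}{\Pi_v(\theta_v\mid\theta^{(v)})}-\log\frac{Q_v(o_v\mid\theta^{(v)})}{\Pi_v(o_v\mid\theta^{(v)})}.
$$

Each ratio is within $\epsilon/b\le1/2$ of one. So $|U_v|\le4\epsilon/b$ and ${\rm osc}\,U_v\le8\epsilon/b$. The function $U_v$ depends only on $v$ and its neighbors in $G$.

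Theorem 2.4 therefore applies with $r=\Delta+1$ and with $\epsilon'=8(\Delta+1)\epsilon/b\le1$ in place of $\epsilon$. We have $r(e^{\epsilon'}-1)\le2r\epsilon'\le\alpha/2$, which gives the gap. The bias bound follows from (11).

A full conditional of $\widehat\Pi$ involves at most $\Delta+1$ factors of (2). Each factor takes two evaluations, and each site has at most $1/b$ values. $\square$

## D Proof of Proposition 2.6

All approximate conditional probabilities are at least $b/2$. Therefore

$$
{\rm KL}(\Pi_v\,\|\,Q_v)\le\sum_x\frac{(\Pi_v(x)-Q_v(x))^2}{Q_v(x)}\le\frac{4\epsilon^2}b .
$$

Let $\mathcal Q_t$ be the transition kernel of the approximate sampler. The chain rule over updates gives, for every $\theta$,

$$
{\rm KL}\big(\mathcal P_T(\theta,\cdot)\,\|\,\mathcal Q_T(\theta,\cdot)\big)\le\kappa:=4\epsilon^2NT/b .
$$

For any event $E$, we have ${\rm KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. So $\mathcal P_T(\theta,E)\ge1/4$ implies $\mathcal Q_T(\theta,E)\ge e^{-4\kappa}/16$.

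For any $\theta$, $\theta'$ and $E$, the definition of $T$ gives $\mathcal P_T(\theta,E^c)+\mathcal P_T(\theta',E)\ge1/2$. One of the two terms is at least $1/4$. It follows that

$$
\|\mathcal Q_T(\theta,\cdot)-\mathcal Q_T(\theta',\cdot)\|_{TV}\le1-e^{-4\kappa}/16 .
$$

The supremum of the left side over $\theta$ and $\theta'$ is submultiplicative in time. Hence $t_{\rm mix}\le\lceil16e^{4\kappa}\log2\rceil\,T\le13\,Te^{4\kappa}$. $\square$
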